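# AUDITING WITHOUT A SHARING MAP: LEARNING INDEPENDENT BINARY TRANSITION FACTORS FROM UNLABELED EPISODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A robust MDP is less pessimistic when transition rows driven by the same hidden factor stay coupled, but coupling the wrong rows voids its guarantee. Existing audits therefore take the sharing map as an input. We show that this input can be learned, as far as episodes determine it. We study finite layered processes in which one hidden binary factor selects between two endpoint distributions at each row. The factors are independent and are redrawn from a fixed law in every episode. Their number, their probabilities, the map, and the endpoints are all unknown. With $N$ rows, $S$ states per stage, and horizon $H$, we prove that $\widetilde O(H^4N^5S^5/\varepsilon^2)$ adaptively collected episodes determine the trajectory law of every history-dependent policy to total variation $\varepsilon$. No labels, resets, separation, or reachability assumptions are needed, although the process can have exponentially many latent contexts. The same analysis gives square-root regret. It also yields a sound sharing map and valid bounds on robust values. One exploration run of $\widetilde O(H^4N^5S^5n^2)$ episodes certifies every claim that any valid audit could certify with $n$ episodes, and the square is necessary. No polynomial learning bound holds once dependent or continuous factors are allowed. Our results concern sample complexity, not running time.

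## 1 INTRODUCTION

A *transition row* is the next-state distribution at one time–state–action triple. Rectangular robust MDPs let nature choose every row separately, which permits Bellman recursion (Iyengar, 2005; Nilim & El Ghaoui, 2005). When many rows respond to one regime that lasts for the whole episode, separate choices overstate what nature can do.

Anonymous (2027) measures this overstatement and selects dependencies to restore. That audit starts from a *sharing map*, which says which rows respond to the same factor. The map is supplied by a domain expert, and the endpoint rows are estimated from samples labeled by regime. Much depends on these inputs: in the reported experiments, recoupling lowers regret under the correct map and raises it under an incorrect one. Ordinary operation supplies neither input. It supplies trajectories in which the regimes are hidden.

We therefore ask: *How many unlabeled episodes are needed to learn the shared-factor model and to certify the dependencies that an audit relies on?*

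Three obstacles suggest an exponential answer. A process with $F$ binary factors is a latent MDP with $2^F$ contexts, and general bounds are exponential in the number of contexts. The prediction at a row depends on an unknown subset of the preceding transitions. Finally, the hidden factors determine which rows can be reached, so the learner cannot simply test rows in pairs.

We prove that the answer is polynomial when the factors are binary, independent, and identically distributed across episodes, and each row depends on one factor. Under these assumptions, the paper makes three contributions:

- An **exact residual identity** for the likelihood ratio of a candidate model. It places the errors of all candidates, whatever their sharing maps, in one linear space of polynomial dimension.
- **Polynomial learning with an unknown map**: uniform estimation of all trajectory laws at rate $T^{-1/2}$, and square-root regret, with no dependence on the number of contexts.
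- **A universal audit**: one data set gives a sound map and valid robust bounds, and it matches every valid audit at a quadratic overhead in episodes, which is optimal in its exponent.

Section 7 shows that independence and two-valuedness cannot simply be dropped. Proofs are in the appendices.

## 2 RELATED WORK

**Coupled uncertainty and parameter sharing.** Nonrectangular ambiguity is computationally hard in general (Wiesemann et al., 2013). Schnitzer et al. (2026) learn parameter confidence sets for a given parametric model, and Engelen et al. (2025) use known sharing to save samples. Anonymous (2027) certifies recoupling gains for a declared map and observes that rollouts need not identify the release gap. We use the two-endpoint model of that paper and treat its map as unknown. Structure learning in factored MDPs (Rosenberg & Mansour, 2021) differs in that the parent variables are observed.

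**Latent MDPs.** With $L$ unstructured contexts, learning requires a number of episodes exponential in $L$ (Kwon et al., 2021). The closest earlier result is that of Kwon et al. (2024), who give an assumption-free upper bound whose exponent grows linearly with $L$. Here $L=2^F$. Chen et al. (2024) assume separated contexts, and Kwon et al. (2023) treat few contexts that affect rewards only. Bounds for predictive state representations (Liu et al., 2023) depend on rank and conditioning. Reading each of $F$ factors once in each half of an episode already gives rank $2^F$. Tennenholtz et al. (2023) exploit additive history statistics, but their contexts are observed and their bound depends on a saturation constant. We know of no earlier polynomial bound for our class, even with the map given.

**Borrowed ingredients.** Our algorithms are optimistic maximum likelihood and its reward-free variant (Liu et al., 2022; 2023). Their likelihood analysis is standard (Zhang, 2006), and Lemma 4 is a variant of their $\ell_1$ potential lemma. Writing a filter as a sum of innovations is classical (Fujisaki et al., 1972). The comparison with other audits is a two-point argument, as in one-sided inference (Donoho, 1988). The new step is the linearization in Section 4.

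## 3 PRELIMINARIES

**Layered process.** Stages are $h=0,\dots,H$, with finite state and action sets and a known initial law $d_0$. Let $\mathcal X$ be the set of rows $x=(h,s,a)$ with $h<H$. Put $N=|\mathcal X|$, and let $S$ be the largest number of states in a stage. A trajectory $\tau$ visits rows $x_h=(h,s_h,a_h)$. Policies may be randomized and history-dependent. Losses $g(\tau)$ take values in $[0,1]$.

**Binary-factor models.** A model $M=(\Pi,w,P^0,P^1)$ has a partition $\Pi$ of $\mathcal X$, called its sharing map, and two endpoint distributions $P_x^0,P_x^1$ at each row. Let $D(x)$ be the block containing $x$. Before each episode, every block $D$ independently draws a hidden bit $\theta_D$, which equals $i$ with probability $w_D^i$. Row $x$ then uses $P_x^{\theta_{D(x)}}$. Endpoints may coincide, and any of these probabilities may be zero. The trajectory law $\mu_M^\pi(\tau)$ is the product of $d_0(s_0)$, the action probabilities, and
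$$
L_M(\tau)=\prod_{D\in\Pi}\ \sum_{i=0}^1 w_D^i\prod_{h:\,x_h\in D}P^i_{x_h}(s_{h+1}). \tag{1}
$$

The learner knows a class $\mathcal M$ of such models that contains the true model $M^\star$. This may be the class of all binary-factor models, or it may encode side knowledge such as the endpoints. In each episode the learner chooses a policy and observes only its trajectory.

Write $\mathrm{TV}_\pi(M,M')$ for the total variation between trajectory laws, and put
$$
\operatorname{dist}(M,M')=\sup_\pi\mathrm{TV}_\pi(M,M'),\qquad
\mathrm{Hel}_\pi^2(M)=1-\sum_\tau\sqrt{\mu_M^\pi(\tau)\mu_{M^\star}^\pi(\tau)}.
$$
Expectations $\mathbb E_\pi$ are under $M^\star$. The notation $\widetilde O$ hides logarithmic factors, including those in the failure probability.

**Robust values.** Following Anonymous (2027), the ambiguity set $\mathcal C_\Pi$ consists of the kernels $P_x=(1-\theta_{D(x)})P_x^0+\theta_{D(x)}P_x^1$ with $\theta\in[0,1]^\Pi$. Its worst-case loss is $W_\Pi(\pi,g)$. Refining $\Pi$ enlarges this set, and the partition $\Pi^\top$ into singletons gives the rectangular relaxation. The recoupling gain is $W_{\Pi^\top}-W_\Pi$.

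**Forecasts.** The posterior of block $D$ under $M$ starts at $b^i_{D,0}=w_D^i$. At a visited row $x_h\in D$, the forecast and update are
$$
p_h=\sum_i b^i_{D,h}P^i_{x_h},\qquad
b^i_{D,h+1}\,p_h(s_{h+1})=b^i_{D,h}\,P^i_{x_h}(s_{h+1}). \tag{2}
$$
Other blocks keep their posteriors. If $p_h(s_{h+1})=0$, so does $D$, and (2) still holds. Then $L_M(\tau)=\prod_hp_h(s_{h+1})$. We write $q_h$ for the forecast of $M^\star$.

## 4 CERTIFYING THE ERROR OF A CANDIDATE MODEL

The posterior of a candidate is a nonlinear function of a subset of the history, and the subset depends on the candidate. This section replaces it by a linear surrogate. If the candidate fits the data, its posterior at an informative row can be read from the true forecast. Each Bayes update is then determined by the row, that forecast, and the next state. The posterior is the sum of these updates, and the sharing map only decides which terms are present.

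### 4.1 Exact identity for the likelihood ratio

Fix a candidate $M$ and define
$$
r_h^i=\frac{P^i_{x_h}(s_{h+1})}{q_h(s_{h+1})},\qquad
Z_D=\sum_i w_D^i\prod_{h:\,x_h\in D}r_h^i .
$$
By (1), the likelihood ratio of $M$ to $M^\star$ is $\prod_DZ_D$ almost surely.

A *decoder* is any pair of real functions $\phi_h^0,\phi_h^1$ of the history through $x_h$, one pair per stage. It defines the surrogate posterior
$$
B^i_{D,h}=w_D^i+\sum_{u<h:\,x_u\in D}\phi_u^i\,(r_u^i-1) \tag{3}
$$
and three *residual* vectors, indexed by the next state:
$$
\rho_h^i=\big(B^i_{D(x_h),h}-\phi_h^i\big)\big(P^i_{x_h}-q_h\big)\quad(i=0,1),\qquad
\rho_h^\circ=\sum_i\phi_h^i\big(P^i_{x_h}-q_h\big). \tag{4}
$$

**Theorem 1 (Exact residual identity).** *For every decoder and every block $D$, almost surely,*
$$
Z_D-1=\sum_{h:\,x_h\in D}\frac{1}{q_h(s_{h+1})}\Big[\rho_h^\circ(s_{h+1})+\sum_i\rho_h^i(s_{h+1})\prod_{u>h:\,x_u\in D}r_u^i\Big]. \tag{5}
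$$
*Consequently, every policy satisfies*
$$
\mathrm{TV}_\pi(M,M^\star)\le R_\pi(M):=\mathbb E_\pi\sum_h\big(\|\rho_h^\circ\|_1+\|\rho_h^0\|_1+\|\rho_h^1\|_1\big). \tag{6}
$$

The trailing products in (5) have conditional mean at most one. Residuals therefore add along the episode and are not amplified.

### 4.2 From the exact identity to a linear certificate

Let $\Delta_x=P_x^1-P_x^0$ and $\sigma_x=\|\Delta_x\|_1$. Fix a threshold $\eta\in(0,1]$, used only in the analysis. At $x=x_h$, take
$$
\phi_h^1=\frac{\langle\operatorname{sign}\Delta_x,\ q_h-P_x^0\rangle}{\sigma_x},\quad \phi_h^0=1-\phi_h^1\quad\text{if }\sigma_x>\eta,
\qquad \phi_h^0=\phi_h^1=0\quad\text{otherwise}. \tag{7}
$$
From now on, $R_\pi$ uses this decoder. The next lemma shows that it is small under policies for which the candidate fits.

**Lemma 2 (Fit controls residuals).** *For every candidate and policy,*
$$
R_\pi(M)\le 8H^2\Big(\eta+\frac{32\,\mathrm{Hel}^2_\pi(M)}{\eta}\Big).
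$$

The residuals also separate the role of the candidate from that of the policy.

**Lemma 3 (One linear space for all maps).** *Fix $M^\star$ and $\eta$. There are a dimension $d\le30N^2S^2$, vectors $v(M)\in\mathbb R^d$ independent of the policy, and seminorms $\|\cdot\|_\pi\le\|\cdot\|_1$ independent of the candidate, such that*
$$
R_\pi(M)=\|v(M)\|_\pi,\qquad \|v(M)\|_1\le300N^2/\eta .
$$

The dimension does not depend on $\eta$. We can therefore choose a very small threshold at only logarithmic cost in the potential argument below.

## 5 LEARNING AND GUARANTEES

### 5.1 How often can a fitting model be wrong?

**Lemma 4 (Seminorm potential).** *Let $\|\cdot\|_{(t)}\le\|\cdot\|_1$, for $t\le T$, be seminorms on $\mathbb R^d$. Suppose $\|v_t\|_1\le R$ and $\sum_{j<t}\|v_t\|_{(j)}\le\gamma$ for all $t$, where $R>0$ and $\gamma\ge1$. Then*
$$
\sum_{t\le T}\min\{1,\|v_t\|_{(t)}\}\le10\,\gamma d\log(1+RT).
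$$

Together with Section 4, this bounds the total error of models that fit all earlier policies.

**Theorem 5 (Transfer between policies).** *Let $M^\star,M_1,\dots,M_T$ be binary-factor models with arbitrary maps, let $\pi_1,\dots,\pi_T$ be policies, and let $\beta\ge1$. If $\sum_{j<t}\mathrm{Hel}^2_{\pi_j}(M_t)\le2\beta$ for every $t$, then*
$$
\sum_{t\le T}\mathrm{TV}_{\pi_t}(M_t,M^\star)\le C_0H^2N^2S^2\sqrt{\beta T}\,\log(2NT),
$$
*where $C_0$ is an absolute constant.*

### 5.2 Learning with an unknown sharing map

Fix a number of episodes $T$ and a failure probability $\delta\in(0,1)$. Set
$$
K=6NST^2,\qquad \beta=1+\log\frac{2N^N(K+1)^{4NS}}{\delta}=\widetilde O(NS).
$$
With $\ell_t(M)=\sum_{j<t}\log L_M(\tau_j)$, define nested confidence sets
$$
\mathcal M_t=\Big\{M\in\mathcal M:\ \ell_k(M)\ge\sup_{M'\in\mathcal M}\ell_k(M')-\beta\ \text{ for all }k\le t\Big\}.
$$

**Lemma 6 (Likelihood confidence).** *Under any adaptive choice of policies, with probability at least $1-\delta$, for all $t\le T+1$, we have $M^\star\in\mathcal M_t$ and*
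$$
\sum_{j<t}\mathrm{Hel}^2_{\pi_j}(M)\le2\beta\qquad\text{for every }M\in\mathcal M_t.
$$

Write $J_M(\pi)$ for the expectation of a given loss $g$ under $\mu_M^\pi$. We use two rules:

- **Explore** chooses $\pi_t$ to maximize $\sup_{M,M'\in\mathcal M_t}\mathrm{TV}_\pi(M,M')$.
- **Exploit** chooses $\pi_t$ to minimize $\inf_{M\in\mathcal M_t}J_M(\pi)$.

Both optima are attained among the finitely many deterministic policies, because every policy is a mixture of these. If $\mathcal M_t$ is empty, the choice is arbitrary.

**Theorem 7 (Polynomial learning).** *Suppose the episodes come from a fixed model $M^\star\in\mathcal M$ with independent binary factors, as in (1). For an absolute constant $C$, put*
$$
\varepsilon_T=CH^2N^2S^2\sqrt{\beta/T}\,\log(2NT).
$$
*Each of the following holds with probability at least $1-\delta$.*

*(i) Under Explore, $M^\star\in\mathcal M_{T+1}$, and every $M\in\mathcal M_{T+1}$ satisfies $\operatorname{dist}(M,M^\star)\le\varepsilon_T$.*

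*(ii) Under Exploit,*
$$
\sum_{t\le T}\Big(J_{M^\star}(\pi_t)-\min_\pi J_{M^\star}(\pi)\Big)\le T\varepsilon_T=\widetilde O\big(H^2(NS)^{5/2}\sqrt T\big).
$$

Thus $\widetilde O(H^4N^5S^5/\varepsilon^2)$ episodes give accuracy $\varepsilon$ for all policies and losses at once. No lower bound on endpoint differences, factor probabilities, or visit probabilities enters.

The mean loss $J_{M^\star}(\pi)$ is at most the true recoupled value $W_{\Pi^\star}(\pi,g)$. By (ii), the learner's average expected loss is therefore at most $\min_\pi W_{\Pi^\star}(\pi,g)+\varepsilon_T$, although it is never told the map.

## 6 CERTIFICATION FROM UNLABELED EPISODES

Trajectory laws do not determine every dependency. If the initial state leads to one of two rows and the episode then ends, tied and untied models can have the same law. The appropriate goal is to certify everything that *can* be certified.

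Let $\Psi:\mathcal M\to\mathbb R$ be bounded. Examples include a recoupling gain, the negative of a robust value, and the indicator that two rows share a block.

An *$n$-episode audit* for $\Psi$ is any adaptive, randomized procedure that returns a number $\widehat\Psi$ after $n$ episodes. It is *valid* if $\Pr_M(\widehat\Psi>\Psi(M))\le1/10$ for every $M\in\mathcal M$. It *certifies level $c$ at $M^\star$* if $\Pr_{M^\star}(\widehat\Psi\ge c)\ge1/2$. Such an audit may be tailored to $\Psi$ and to $M^\star$, provided it remains valid on the class.

After running Explore, define
$$
\underline\Psi=\inf_{M\in\mathcal M_{T+1}}\Psi(M).
$$
Let $\widehat\Pi$ tie two rows exactly when every model in $\mathcal M_{T+1}$ ties them. This relation is an equivalence, so $\widehat\Pi$ is a partition.

**Theorem 8 (Universal audit).** *On the event of Theorem 7(i), the following hold simultaneously for all $\Psi$.*

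*(i) The bound $\underline\Psi\le\Psi(M^\star)$ holds, and $\widehat\Pi$ refines $\Pi^\star$.*

*(ii) If $\varepsilon_T\le1/(3n)$ and some valid $n$-episode audit certifies level $c$ for $\Psi$ at $M^\star$, then $\underline\Psi\ge c$.*

*In particular, after $\widetilde O(H^4N^5S^5n^2)$ episodes, $\widehat\Pi$ contains every tie that a valid $n$-episode audit can certify.*

Simultaneity allows the policy, the loss, and the blocks to be chosen after seeing the data. When the endpoints are known, (i) gives $\mathcal C_{\Pi^\star}\subseteq\mathcal C_{\widehat\Pi}$. The learned map is then safe for every $\theta\in[0,1]^{\Pi^\star}$, including values that never occurred, and its blocks can serve as the factor pools of Anonymous (2027). When the endpoints are unknown, one applies the theorem directly to the robust value.

The following condition is sufficient for exact recovery. For distinct rows $x,y$ in a true block $D$, define, using the parameters of $M^\star$,
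$$
\Gamma_{xy}=\tfrac16\,w_D^0w_D^1\sigma_x\sigma_y-\min_\pi\Pr\nolimits_\pi(x\text{ or }y\text{ is not visited}).
$$

**Corollary 9 (Exact recovery).** *On the same event, $\widehat\Pi$ ties $x$ and $y$ whenever $\Gamma_{xy}>\varepsilon_T$. If these pairs connect each true block, then $\widehat\Pi=\Pi^\star$.*

By transitivity, this can tie rows that never occur in the same episode. The overhead in Theorem 8 cannot be reduced to a smaller power of $n$.

**Proposition 10 (The square is necessary).** *For every $n\ge2$, there is a class $\{M_0\}\cup\{M_a\}_a$ of binary-factor models with two states per stage, $O(\log n)$ actions, and $O(\log n)$ stages, with the following property. Let $\Psi$ indicate that some two rows are tied. For each $a$, a valid $n$-episode audit certifies level one at $M_a$. Any single valid audit that does so at every $M_a$ needs at least $n^2/63$ episodes.*

## 7 LIMITS OF THE ASSUMPTIONS

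Independence cannot be replaced by limited independence. The following construction adapts the parity lock of Tian et al. (2021) to an unknown map.

**Proposition 11 (Dependent factors).** *For $A,H\ge2$, there is a family of processes with $A$ actions, four states per stage, and common known endpoints and loss. In each, the factors are binary, any $H-1$ of them are independent, and $\min_\pi W_\Pi(\pi,g)\le1/2$. For every learner and every $T\le A^H/2$, some member forces expected total loss at least $5T/8$.*

The ambiguity set may allow intermediate factor values, as in Section 6. Allowing them in the *data* changes the learning problem.

**Proposition 12 (Continuous factors).** *For every $k\ge2$, there are $H$ and $\varepsilon>0$ such that the following holds for all $A\ge2$. There is a family of processes with $A$ actions, at most $A+1$ states per stage, and rows affine in a single factor uniform on $[0,1]$. Any learner that finds an $\varepsilon$-optimal policy with probability at least $1/2$ on every member needs at least $A^k/2-2$ episodes. Hence no bound polynomial in $S,A,H,1/\varepsilon$ holds for continuous factors with unknown endpoints.*

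## 8 CONCLUSION

For independent binary factors, the inputs to a recoupling audit can be inferred from unlabeled episodes, up to what those episodes identify. The reason is that a fitting model's posterior is linear in features that do not depend on its sharing map. Our polynomial exponents are not optimized. We make no running-time claim, and evaluating a recoupled value is NP-hard even for a known model (Anonymous, 2027, Theorem 13). We leave open whether polynomial learning extends to arbitrarily many factors with three, or any fixed number of, values each.

---

**Appendix outline.** Appendix A establishes the residual certificate. Appendix B derives learning and certification from it. Appendix C gives the three lower-bound constructions.

## A PROOFS FOR THE RESIDUAL CERTIFICATE

Let $\mathcal F_h$ denote the history through $x_h$. For any $\mathcal F_h$-measurable vector $z$,
$$
\mathbb E_\pi\Big[\frac{|z(s_{h+1})|}{q_h(s_{h+1})}\ \Big|\ \mathcal F_h\Big]=\sum_{s:\,q_h(s)>0}|z(s)|\le\|z\|_1. \tag{8}
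$$
In particular, $\mathbb E_\pi[r_h^i\mid\mathcal F_h]\le1$.

*Proof of Theorem 1. Step 1 (one-step recursion).* Fix $D$ and put $\alpha_h^i=w_D^i\prod_{u<h:\,x_u\in D}r_u^i$. Neither $\alpha^i$ nor $B_D^i$ changes at rows outside $D$. At $x_h\in D$,
$$
\alpha_{h+1}^i-B^i_{D,h+1}=(\alpha_h^i-B^i_{D,h})\,r_h^i+(B^i_{D,h}-\phi_h^i)(r_h^i-1).
$$
The last term equals $\rho_h^i(s_{h+1})/q_h(s_{h+1})$, and $\alpha_0^i=B^i_{D,0}$.

*Step 2 (telescoping).* Unroll this recursion and sum over $i$. We have $Z_D=\alpha_H^0+\alpha_H^1$, while (3) gives
$$
B^0_{D,H}+B^1_{D,H}=1+\sum_{h:\,x_h\in D}\frac{\rho_h^\circ(s_{h+1})}{q_h(s_{h+1})}.
$$
This proves (5).

*Step 3 (summing over blocks).* Since every $Z_D\ge0$,
$$
\mathrm{TV}_\pi(M,M^\star)=\mathbb E_\pi\Big[1-\prod_DZ_D\Big]_+\le\sum_D\mathbb E_\pi[1-Z_D]_+.
$$
Apply the triangle inequality to (5). Each trailing product has mean at most one given the history through $s_{h+1}$. Now use (8) and note that each visited row belongs to exactly one block. This gives (6). □

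*Proof of Lemma 2.* Put $f_h=\|p_h-q_h\|_1$ and $\kappa_h=\eta+f_h^2/\eta$, so that $f_h\le\kappa_h/2$. At stage $h$, write $x=x_h$ and $D=D(x_h)$.

*Step 1 (decoding error).* Define
$$
\zeta_h^i=|b^i_{D,h}-\phi_h^i|\,\|P_x^i-q_h\|_1 .
$$
Because $p_h$ lies between the endpoints, $\|P_x^i-q_h\|_1\le\sigma_x+f_h$.

If $\sigma_x>\eta$, then $b^1_{D,h}=\langle\operatorname{sign}\Delta_x,p_h-P_x^0\rangle/\sigma_x$. Hence $|b^i_{D,h}-\phi_h^i|\le f_h/\sigma_x$ for both $i$, and $\zeta_h^i\le f_h+f_h^2/\eta$. If $\sigma_x\le\eta$, then $\zeta_h^i\le\eta+f_h$. In both cases $\zeta_h^i\le\frac32\kappa_h$.

*Step 2 (error of one update).* The difference between the posterior increment and the surrogate increment is
$$
\begin{aligned}
\xi_h^i&=b^i_{D,h+1}-b^i_{D,h}-\phi_h^i(r_h^i-1)\\
&=\big(b^i_{D,h+1}-b^i_{D,h}r_h^i\big)+\big(b^i_{D,h}-\phi_h^i\big)(r_h^i-1).
\end{aligned}
$$
By (2), the first bracket equals $b^i_{D,h+1}\big(1-p_h(s_{h+1})/q_h(s_{h+1})\big)$, and $b^i_{D,h+1}\in[0,1]$. Thus (8) gives
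$$
\mathbb E_\pi|\xi_h^i|\le\mathbb E_\pi(f_h+\zeta_h^i)\le2\,\mathbb E_\pi\kappa_h .
$$
On every trajectory, $|b^i_{D',h}-B^i_{D',h}|\le\sum_{u<h}|\xi_u^i|$ for every block $D'$.

*Step 3 (residuals).* Since $\|P_x^i-q_h\|_1\le2$,
$$
\|\rho_h^i\|_1\le2\sum_{u<h}|\xi_u^i|+\zeta_h^i .
$$
Also $\rho_h^\circ=\sum_i(\phi_h^i-b^i_{D,h})(P_x^i-q_h)+(p_h-q_h)$, so $\|\rho_h^\circ\|_1\le\frac72\kappa_h$. Summing over $i$ and $h$,
$$
R_\pi(M)\le\big(8(H-1)+\tfrac{13}2\big)\sum_h\mathbb E_\pi\kappa_h\le8H\sum_h\mathbb E_\pi\kappa_h. \tag{9}
$$

*Step 4 (conditional Hellinger distance).* Let $\nu$ and $\nu^\star$ be the laws of the history through $x_h$ under $M$ and $M^\star$. In the Euclidean norm over pairs of a history and a next state,
$$
\|\sqrt{\nu^\star p_h}-\sqrt{\nu^\star q_h}\|_2
\le\|\sqrt{\nu^\star p_h}-\sqrt{\nu p_h}\|_2+\|\sqrt{\nu p_h}-\sqrt{\nu^\star q_h}\|_2 .
$$
The first term on the right equals $\|\sqrt{\nu^\star}-\sqrt\nu\|_2$. By data processing, each term on the right is at most $\sqrt{2\mathrm{Hel}_\pi^2(M)}$. Cauchy–Schwarz gives $f_h\le2\|\sqrt{p_h}-\sqrt{q_h}\|_2$. Hence $\mathbb E_\pi f_h^2\le32\,\mathrm{Hel}_\pi^2(M)$. Substitute this in (9). □

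*Proof of Lemma 3. Step 1 (features of the true model).* Let $Q_x^0,Q_x^1$ be the true endpoints. When row $x$ is visited, let $c_x\in[0,1]$ be the true posterior probability that its true factor equals one. The forecast at that visit is
$$
q_x=Q_x^0+c_x(Q_x^1-Q_x^0). \tag{10}
$$
Write $I_x$ for the indicator that $x$ is visited, and $I_{x,s}$ for the indicator that it is visited and followed by $s$. Define a random vector $\psi$ with coordinates
$$
1,\qquad I_x,\qquad I_xc_x,\qquad \frac{I_{x,s}}{q_x(s)},\qquad \frac{I_{x,s}\,c_x}{q_x(s)}.
$$
A coordinate is zero when its indicator is zero. There are at most $5NS$ coordinates, and none depends on the candidate. By (8), each has absolute mean at most one under every policy.

*Step 2 (linearity of the surrogate).* By (7) and (10), the decoder at row $x$ has the form $a_x^i+k_x^ic_x$, with deterministic coefficients. This affine function is bounded by $3/\eta$ on $[0,1]$, so $|a_x^i|+|k_x^i|\le9/\eta$.

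For $x$ at stage $h$, the surrogate $B^i_{D(x),h}$ equals
$$
w^i_{D(x)}+\sum_{z\in D(x)\text{ before stage }h}(a_z^i+k_z^ic_z)\Big(\sum_sP_z^i(s)\frac{I_{z,s}}{q_z(s)}-I_z\Big).
$$
This is a linear form in $\psi$ whose coefficients have $\ell_1$ norm at most $1+18N/\eta$. Therefore, when $x$ is visited,
$$
B^i_{D(x),h}-\phi_h^i=\langle u_x^i,\psi\rangle,\qquad \phi_h^i=\langle\tilde u_x^i,\psi\rangle,
$$
for deterministic vectors with $\|u_x^i\|_1\le28N/\eta$ and $\|\tilde u_x^i\|_1\le9/\eta$.

*Step 3 (linearity of the residuals).* Substitute (10) in (4). For $j\in\{0,1,\circ\}$, on a visit to $x$,
$$
\rho_h^j(s)=\langle v_{xjs},\psi\rangle+c_x\langle v'_{xjs},\psi\rangle .
$$
For $j=i\in\{0,1\}$, the coefficients are
$$
v_{xis}=(P_x^i-Q_x^0)(s)\,u_x^i,\qquad v'_{xis}=(Q_x^0-Q_x^1)(s)\,u_x^i .
$$
For $j=\circ$, use $\tilde u_x^i$ in these expressions and sum over $i$.

Let $v(M)$ collect all these vectors. It has at most $6NS\cdot5NS$ coordinates, and
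$$
\|v(M)\|_1\le N\cdot2\cdot4\cdot\frac{28N+9}{\eta}\le\frac{300N^2}{\eta}.
$$
For an arbitrary array $v$ of this shape, define
$$
\|v\|_\pi=\mathbb E_\pi\sum_{x,j,s}I_x\big|\langle v_{xjs},\psi\rangle+c_x\langle v'_{xjs},\psi\rangle\big|.
$$
This is a seminorm, it is at most $\|v\|_1$ by Step 1, and $\|v(M)\|_\pi=R_\pi(M)$. □

## B PROOFS FOR LEARNING AND CERTIFICATION

*Proof of Lemma 4. Step 1 (a volume potential).* Define
$$
\Phi_t(v)=\frac{\|v\|_1}{R}+\sum_{j<t}\|v\|_{(j)},\qquad V_t=\int_{\mathbb R^d}e^{-\Phi_t(v)}\,dv .
$$
Since $\Phi_{T+1}\le(1+RT)\Phi_1$, scaling gives $\log(V_1/V_{T+1})\le d\log(1+RT)$.

*Step 2 (one decrease).* Let $u=v_t/(2\gamma)$, so that $\Phi_t(u)\le1$. Put $\omega(v)=1-e^{-\|v\|_{(t)}}$, and let $Y$ have density $e^{-\Phi_t}/V_t$.

The triangle inequality and subadditivity of $1-e^{-y}$ give $\omega(u)\le\omega(Y+u)+\omega(Y)$. The density of $Y+u$ is at most $e$ times that of $Y$. Hence
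$$
\omega(u)\le(1+e)\,\mathbb E\,\omega(Y)=(1+e)\Big(1-\frac{V_{t+1}}{V_t}\Big)\le(1+e)\log\frac{V_t}{V_{t+1}}.
$$
Since $1-e^{-y}\ge3y/4$ on $[0,1/2]$, we also have $\omega(u)\ge\frac{3}{8\gamma}\min\{1,\|v_t\|_{(t)}\}$. Sum over $t$ and use $8(1+e)/3<10$. □

*Proof of Theorem 5.* If $\beta>T$, the claim follows from $\mathrm{TV}\le1$. Otherwise take $\eta=\sqrt{\beta/T}$ and $v_t=v(M_t)$. Lemmas 2 and 3 give
$$
\sum_{j<t}\|v_t\|_{\pi_j}\le8H^2\Big(\eta T+\frac{64\beta}{\eta}\Big)=520H^2\sqrt{\beta T},\qquad
\|v_t\|_1\le300N^2\sqrt T .
$$
Theorem 1 gives $\mathrm{TV}_{\pi_t}(M_t,M^\star)\le\min\{1,\|v_t\|_{\pi_t}\}$. Apply Lemma 4 with $d\le30N^2S^2$. □

*Proof of Lemma 6. Step 1 (finite upper brackets).* Keep the partition of $M$, and round every $w_D^i$ and $P_x^i(s)$ up to a multiple of $1/K$. Equation (1) then defines a function $\bar L\ge L_M$. There are at most $N_{\rm br}=N^N(K+1)^{4NS}$ such functions, and $\beta=1+\log(2N_{\rm br}/\delta)$.

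Under any policy, the associated measure $\bar\mu^\pi$ has total mass at most
$$
(1+2/K)^N(1+S/K)^H\le e^{3NS/K}\le1+T^{-2},
$$
where we used $H\le N$.

*Step 2 (two supermartingales).* For each bracket, let
$$
X_j=\frac{\bar L(\tau_j)}{L_{M^\star}(\tau_j)},\qquad
a_j=\sum_\tau\sqrt{\bar\mu^{\pi_j}(\tau)\mu_{M^\star}^{\pi_j}(\tau)} .
$$
Given the past, $X_j$ has mean at most $1+T^{-2}$ and $\sqrt{X_j}$ has mean $a_j$. Since $ae^{1-a}\le1$, both
$$
\prod_{j<t}\frac{X_j}{1+T^{-2}}\qquad\text{and}\qquad\prod_{j<t}\sqrt{X_j}\,e^{1-a_j}
$$
are nonnegative supermartingales starting at one. By Ville's inequality and a union bound, with probability at least $1-\delta$ all these processes stay below $2N_{\rm br}/\delta$.

*Step 3 (consequences).* The first process gives $\ell_t(M)-\ell_t(M^\star)\le\beta$ for all $M$ and $t\le T+1$. Thus $M^\star\in\mathcal M_t$.

Now take $M\in\mathcal M_t$ and its bracket. The inequality $\sqrt{\bar\mu}\le\sqrt{\mu_M}+\sqrt{\bar\mu-\mu_M}$ and Cauchy–Schwarz give $a_j\le1-\mathrm{Hel}^2_{\pi_j}(M)+1/T$. The second process therefore gives
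$$
\sum_{j<t}\mathrm{Hel}^2_{\pi_j}(M)\le\beta+\tfrac12\big(\ell_t(M^\star)-\ell_t(M)\big)\le2\beta. \qquad\square
$$

*Proof of Theorem 7.* Work on the event of Lemma 6. Theorem 5 is a deterministic statement, so it applies to the realized policies and to any choice of $M_t\in\mathcal M_t$.

*Step 1 (Explore).* Let $\mathrm{diam}_t$ be the diameter of $\mathcal M_t$ in $\operatorname{dist}$. By the choice of $\pi_t$ and the triangle inequality, some $M_t\in\mathcal M_t$ has $\mathrm{TV}_{\pi_t}(M_t,M^\star)\ge\mathrm{diam}_t/3$. The sets are nested, so
$$
T\,\mathrm{diam}_{T+1}\le3\sum_{t\le T}\mathrm{TV}_{\pi_t}(M_t,M^\star).
$$
Theorem 5 and $M^\star\in\mathcal M_{T+1}$ prove (i).

*Step 2 (Exploit).* Choose $M_t\in\mathcal M_t$ with $J_{M_t}(\pi_t)\le\min_\pi J_{M^\star}(\pi)+1/T$. This is possible because $M^\star\in\mathcal M_t$. Since $g\in[0,1]$, the regret is at most $1+\sum_t\mathrm{TV}_{\pi_t}(M_t,M^\star)$. Theorem 5 proves (ii). □

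*Proof of Theorem 8.* Part (i) follows from $M^\star\in\mathcal M_{T+1}$.

For (ii), take any $M\in\mathcal M_{T+1}$. Couple fresh runs of the audit under $M$ and $M^\star$, using the same internal randomness. While their transcripts agree, they choose the same policy, and their next trajectories can be coupled to differ with probability at most $\varepsilon_T$. Hence
$$
\Pr\nolimits_M(\widehat\Psi\ge c)\ge\tfrac12-n\varepsilon_T\ge\tfrac16>\tfrac1{10}.
$$
Validity at $M$ forces $\Psi(M)\ge c$. Take the infimum over $M$. For ties, apply this to the indicator that two given rows share a block. □

*Proof of Corollary 9.* Generate an episode by drawing the factors and then, conditionally independently, a successor $O_z$ for every row $z$. This gives the correct trajectory law because no row is visited twice.

Suppose $M\in\mathcal M_{T+1}$ separates $x$ and $y$. Let $\nu$ and $\nu^\star$ be the laws of $(O_x,O_y)$ under $M$ and $M^\star$. Then $\nu$ is a product law. Under $M^\star$, let $m$ be the minimal probability of missing $x$ or $y$, and fix a policy attaining it. A trajectory visiting both rows reveals the pair, so
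$$
\mathrm{TV}(\nu^\star,\nu)=\sum_o[\nu^\star(o)-\nu(o)]_+\le m+\varepsilon_T .
$$
By the triangle inequality, $\nu^\star$ is within $3(m+\varepsilon_T)$ of the product of its own marginals.

The difference between these two laws is $w_D^0w_D^1\,\Delta_x\otimes\Delta_y$, computed in $M^\star$. Their distance is therefore $\frac12w_D^0w_D^1\sigma_x\sigma_y$, which forces $\Gamma_{xy}\le\varepsilon_T$. This proves the first claim. The second follows from transitivity and Theorem 8(i). □

## C PROOFS OF THE LOWER BOUNDS

*Proof of Proposition 10. Step 1 (construction).* Let $k=\lceil\log_2(10n)\rceil$. Use $k$ decision stages, $k$ actions, and the states heads and tails. In $M_0$, every row is a fair coin and forms its own block.

For $a\in[k]^k$, model $M_a$ puts all rows that use action $a_h$ at stage $h$, over all $h$, into one block. Its factor equals one with probability $1/n$. Endpoint one gives heads surely, and endpoint zero is fair. All other rows are fair singletons.

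*Step 2 (a tailored audit).* Play $a$ for $n$ episodes. Return one if some episode has all transitions heads, and zero otherwise. This can err only at $M_0$, where it does so with probability at most $n2^{-k}\le1/10$. At $M_a$ it returns one with probability at least $1-(1-1/n)^n>1/2$.

*Step 3 (a single audit).* The likelihood ratio of $M_a$ to $M_0$ in one episode is $1+(Y_a-1)/n$, where
$$
Y_a=\prod_{h:\,\text{action }a_h\text{ is played}}2\cdot\mathbf 1\{s_{h+1}=\text{heads}\}.
$$
Under $M_0$ and any policy, $Y_a$ has mean one. For any fixed trajectory, the average of $Y_a^2$ over $a$ is at most $(1+3/k)^k\le e^3$.

Use $-\log(1+u)\le-u+u^2$ for $u\ge-1/2$. For $T$ episodes, the KL divergence of the $M_0$ transcript from the $M_a$ transcript, averaged over $a$, is at most $e^3T/n^2$.

Validity and certification force total variation at least $2/5$ for every $a$. Pinsker's inequality gives $e^3T/n^2\ge8/25$, and hence $T\ge n^2/63$. □

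*Proof of Proposition 11. Step 1 (construction).* A state consists of a branch, $+$ or $-$, and a parity. The initial branch is uniform and the initial parity is even. Endpoint $i$ of every row keeps the branch and adds $i$ to the parity. The loss is one at $(+,\text{odd})$ and $(-,\text{even})$, and zero otherwise.

For $a\in[A]^H$, block $D_h$ contains all stage-$h$ rows on branch $-$ and those on branch $+$ with action $a_h$. The remaining rows form one block for each stage and action. The factors are uniform bits conditioned on $\sum_h\theta_{D_h}$ being even. Any $H-1$ of them are independent.

If the policy plays $a$, then for every parameter vector the final parity has the same law on both branches. Its loss is therefore exactly $1/2$ throughout $\mathcal C_\Pi$.

*Step 2 (indistinguishability).* Define a reference process that produces independent fair bits on branch $+$ and uniform bits of even parity on branch $-$. It has the same likelihood as member $a$ on every trajectory, except those on branch $+$ with action sequence $a$.

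Branch $-$ always loses. In the reference process, episode $t$ is on branch $+$ and loses with probability $1/4$. Each reference transcript contains at most $T$ action sequences. Averaged over $a$, the loss in episode $t$ under member $a$ is thus at least
$$
\frac12+\frac14\Big(1-\frac{T}{A^H}\Big)\ge\frac58 .
$$
Sum over $t$ and choose a member attaining at least the average. □

*Proof of Proposition 12.* All integrals are over $\theta\in[0,1]$.

*Step 1 (polynomials).* Define integers backward by $m_i=\sum_{j>i}(n_j+1)$, with $n_i=m_i+1$ for $2\le i\le k$ and $n_1=m_1$. Put
$$
G_i(\theta)=\prod_{l=1}^{n_i}(\theta+l),\qquad \Omega_i=\prod_{j<i}G_j .
$$
Let $U_i$ be the monic orthogonal polynomial of degree $n_i+1$ for the positive weight $\Omega_i$, and let $\widetilde G_i=G_i+\lambda U_i$.

For small $\lambda>0$, the simple negative roots of $G_i$ remain real and negative. The additional root is then real, and it is negative because the roots sum to $-1/\lambda+O(1)$. Fix such a $\lambda$ for all $i$. Both $\widetilde G_i$ and $G_i$ are products of $n_i+1$ affine functions positive on $[0,1]$, where $G_i$ is padded with the constant one.

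*Step 2 (construction).* The process has $k$ consecutive sections. In section $i$, an action selects one of $A$ chains of $n_i+1$ transitions. Each transition either continues or falls into a sink, regardless of the action, and the chains merge at the end of the section.

In member $a\in[A]^k$, the continuation probabilities on chain $a_i$ are constant multiples of the affine factors of $\widetilde G_i$. On the other chains they are multiples of the factors of $G_i$. After section $k$, one last transition succeeds with probability $\theta$. The loss is zero on success and one otherwise.

*Step 3 (early choices are invisible).* Consider a path that has survived to some point of section $j$. Let $E$ be the product of its unscaled affine factors. We claim that $\int E$ does not depend on the choices made before section $j$.

Replace each earlier $\widetilde G_i$ by $G_i$, in increasing order of $i$. Each replacement changes the integral by $\lambda\int\Omega_iU_iQ$, where $\deg Q\le m_i\le n_i$. This is zero by orthogonality, which proves the claim.

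For a row with unscaled factor $\ell$ and preceding product $E$, we may therefore use the multiplier $c\int E/\int E\ell$. Choose $c>0$ so small that all rows are probabilities. This choice is independent of $A$ and $a$. Every chain transition now has conditional continuation probability exactly $c$, on every path and in every member.

*Step 4 (the last transition).* Let $E$ be the full product along the chain choices $b\in[A]^k$. By Step 3, $\int E=\int\Omega_{k+1}$, and the conditional success probability is $\int\theta E/\int\Omega_{k+1}$.

Make the same replacements in the numerator. For $i\ge2$, the remaining polynomial has degree at most $m_i+1=n_i$, so nothing changes. For $i=1$, it has degree at most $n_1$ unless all later choices agree with $a$. In that case it has degree $n_1+1$ and leading coefficient $\lambda^{k-1}$. Hence
$$
\int\theta E=\int\theta\,\Omega_{k+1}+\mathbf 1\{b=a\}\,\lambda^k\int U_1^2 .
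$$
The sequence $a$ therefore beats all others by a fixed amount $2\varepsilon>0$, and neither $\varepsilon$ nor $H$ depends on $A$.

*Step 5 (counting).* Let the reference process omit this last increment. Member $a$ has the same conditional laws as the reference until an episode completes the sequence $a$. At most $T$ sequences are completed in $T$ episodes.

An $\varepsilon$-optimal policy must choose $a$, conditional on survival, with probability at least $1/2$. Any output policy does so for at most two sequences. The probability of returning an $\varepsilon$-optimal policy, averaged over $a$, is thus at most $(T+2)/A^k$. It follows that $T\ge A^k/2-2$. Since $k$ is arbitrary, no polynomial bound is possible. □
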